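# How Many Latent Dimensions Does Task-aware Privacy Preservation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the task-aware approach to local differential privacy (LDP) of Cheng, Tang and Chinchali, a user maps $n$-dimensional data linearly to $Z$ latent coordinates and adds Laplace noise. When the data domain is a ball, $Z=n$ is optimal. We ask how large $Z$ must be on a general domain. The answer is $n^{4/3}$, up to a factor $(\log n)^{1/3}$ in either direction: every instance has an optimal encoder with that many coordinates, and some instances need that many. Near-optimality is much cheaper, since $O(n\log(2/\eta))$ coordinates always bring the task loss within a factor $1+\eta$ of the optimum. Both upper bounds extend to the Laplace matrix mechanism.

## 1 Introduction

Cheng et al. (2022) protect a data vector by encoding it, perturbing the encoding, and decoding the result for a downstream task. The latent dimension $Z$ is one of their decision variables. For linear models with mean-squared error (MSE) loss, they find the optimum when the convex hull of the whitened domain is a ball, and observe that $Z>n$ is then useless. For other domains they compare with inscribed and circumscribed balls.

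With Gaussian noise, $Z=n$ would suffice on every domain, because replacing an encoder $E$ by $(E^\top E)^{1/2}$ preserves both the loss and the $\ell_2$ sensitivity. This replacement does not preserve $\ell_1$ sensitivity. With Laplace noise it is therefore unclear whether *any* finite $Z$ is optimal. We determine the point beyond which more latent coordinates stop helping.

**Contributions.** First, the optimal loss is always attained with $Z=O(n^{4/3}\log^{1/3}n)$, and with $Z=O(n)$ when the privacy budget is bounded (Theorem 4.3). Second, the relative excess loss decays exponentially in $Z/n$ (Theorem 4.4). Third, for large budgets there are instances on which every optimal encoder has $Z=\Omega(n^{4/3}/\log^{1/3}n)$ (Theorem 4.10). Proofs are collected in the Appendix.

**Related Work.** 1) *Matrix mechanisms.* Li et al. (2010) allow strategy matrices with any number of rows. Practical optimizers treat that number as a parameter (Yuan et al., 2012; McKenna et al., 2018). Bhowmik and Hasan (2026) determine the order of the error for prefix sums over all inner dimensions. We know of no earlier general bound on the number of rows needed to attain the optimum under $\ell_1$ sensitivity.

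2) *Sparsification.* Reweighting $O(n/\eta^2)$ rows approximates $E^\top E$ within $1\pm\eta$ (Batson et al., 2012). Reis and Rothvoss (2026), improving on Talagrand (1990), prove the same for $\|Ex\|_1$. Theirs is the closest work, and we use their volume inequality in Proposition 4.2. Our problem requires control of both quantities with one set of rows. Because they scale differently, we obtain $\log(2/\eta)$ in place of $\eta^{-2}$, and a finite bound at $\eta=0$. The row-deletion step comes from subset selection (de Hoog and Mattheij, 2007; Avron and Boutsidis, 2013).

3) *Random constructions.* Our lower bound tests a random frame against all sparse maps, in the tradition of Gluskin (1981). Lemma 4.6 is related to the sketching of sparse matrices (Dasarathy et al., 2015).

## 2 Background and Motivating Example

### 2.1 Background

**Laplace mechanism.** An encoder $E$ on a compact domain $\mathcal H$ has sensitivity $\Delta_1=\max_{h,h'\in\mathcal H}\|E(h-h')\|_1$. Adding independent Laplace noise of variance $2\Delta_1^2/\epsilon^2$ to each coordinate of $Eh$ gives $\epsilon$-LDP.

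**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Matrices carry the trace inner product. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.2 Motivating Example

Replacing two rows of $E$ by their sum never increases the sensitivity. If the rows are equal, this doubles their contribution to $E^\top E$. If they are orthogonal, it loses a direction. So a large family of rows can be optimal only if its members are nearly orthogonal.

This suggests the exponent, by a heuristic that Section 4 makes precise. Take $\kappa d$ rows spread evenly in $\mathbb R^d$. Merging two of them gains in proportion to their cosine, about $d^{-1/2}$, and loses in proportion to $1/\kappa$. Such a block resists merging up to $\kappa\approx\sqrt d$.

One could still delete some rows and amplify others. This is prevented by $\kappa d$ extra attributes whose range far exceeds their standard deviation, so that they affect privacy but hardly affect utility. We show that $\kappa$ blocks can share the *same* extra attributes. This gives $\kappa^2d\approx n^{4/3}$ rows in dimension $n=2\kappa d$.

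## 3 Problem Formulation

We use the linear model of Cheng et al. (2022, Section 4.1). The whitened data $h$ has mean zero, covariance $I$, and compact domain $\mathcal H\subset\mathbb R^n$, with $n\ge2$. The task is $h\mapsto Ph$, and $W=P^\top P$.

Rescale the encoder so that the noise has variance one. The private encoders with $Z$ rows then form the compact set
$$\mathcal E_Z=\{E\in\mathbb R^{Z\times n}:\ \|E(h-h')\|_1\le\epsilon/\sqrt2\ \text{ for all }h,h'\in\mathcal H\}.$$
By their Proposition 4.1, the best linear decoder has loss
$$\mathcal L(E)=\operatorname{Tr}\big(W(I+E^\top E)^{-1}\big).$$
Define
$$\mathcal L_Z=\min_{E\in\mathcal E_Z}\mathcal L(E),\qquad \mathcal L^*=\inf_Z\mathcal L_Z,\qquad Z^*=\inf\{Z:\mathcal L_Z=\mathcal L^*\}.$$
Zero rows are allowed, so $\mathcal L_Z$ is nonincreasing. Our question is how large $Z^*$ can be.

## 4 Analysis

**Contents.** Propositions 4.1 and 4.2 restrict the rows of an optimal encoder and lead to the upper bounds. Lemma 4.6 and Propositions 4.7–4.9 construct one rigid block and then combine many blocks.

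### 4.1 Upper Bounds

Let $E$ minimize $\mathcal L$ over $\mathcal E_Z$, with rows $e_i$. Put
$$\Omega=I+E^\top E,\qquad v_i=\Omega^{-1/2}e_i,\qquad G=\Omega^{-1/2}W\Omega^{-1/2},\qquad Q_{ij}=v_i^\top Gv_j.$$
Call $\ell_i=|v_i|^2$ the *leverage* of row $i$ and $q_i=Q_{ii}$ its *value*. For independent samples $h,h'$ we have $\operatorname{Tr}E^\top E=\frac12\mathbb E|E(h-h')|^2\le\epsilon^2$. Hence
$$\sum_i v_iv_i^\top\preceq I,\qquad \sum_i q_i\le\mathcal L_Z,\qquad \sum_i\ell_i\le\Lambda:=\min(n,\epsilon^2).\tag{1}$$

**Proposition 4.1** (Optimal rows are nearly orthogonal). *For $i\ne j$, $|Q_{ij}|\le\min(q_i,q_j)$. If $\ell_i,\ell_j\le1/4$, then also $|Q_{ij}|\le2(q_i\ell_j+q_j\ell_i)$.*

**Proposition 4.2** (Few rows have comparable values). *There is an absolute integer $C_0$ such that, for every $\tau>0$, at most $C_0n$ rows have $q_i\in[\tau,2\tau]$.*

Together these facts limit the number of nonzero rows.

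**Theorem 4.3** (Latent dimension sufficient for optimality). *On every instance,*
$$Z^*\le Cn(1+\sqrt\Lambda)\qquad\text{and}\qquad Z^*\le C\big(n\log n+(n^2\Lambda^2\log n)^{1/3}\big).$$
*In particular, $Z^*\le Cn^{4/3}(\log n)^{1/3}$.*

**Theorem 4.4** (Latent dimension sufficient for near-optimality). *On every instance and for every $Z\ge n$,*
$$\mathcal L_Z\le\Big(1+\frac{Cn}{Z-n+1}\,e^{-cZ/n}\Big)\mathcal L^*.$$

**Corollary 4.5** (Matrix mechanism). *Both theorems hold, with $\Lambda=n$, if $\mathcal L_Z$ is replaced by the least $\|D\|_F^2$ over factorizations $P=DE$ in which $E\in\mathbb R^{Z\times n}$ has columns of $\ell_1$ norm at most one.*

### 4.2 Lower Bound

We begin with the rows of a single block.

**Lemma 4.6** (A frame that detects every sparse sign matrix). *There are an absolute integer $C_1\ge1$ and an absolute $c_1>0$ with the following property. Let $d$ be large and even, and let $1\le\kappa\le s\le c_1\sqrt{d/\log d}$ be integers. Put $N=\kappa d$ and $\mu=C_1\sqrt{(\log d)/d}$. Then there is $U\in\mathbb R^{N\times d}$ with unit rows $u_i$, any $d$ of them linearly independent, such that:*

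1. *$|\langle u_i,u_j\rangle|\le\mu$ for $i\ne j$.*
2. *$J_0:=\kappa I+U^\top U$ satisfies $\|J_0\|\le C_1\kappa$.*
3. *If $B\in\{0,\pm1\}^{N\times N}$ has $M\ge1$ nonzero entries, at most $s$ in each row and column, then some $\Gamma\in\mathbb R^{d\times d}$ satisfies*
$$\langle\Gamma,U^\top BU\rangle\ge M,\qquad\|\Gamma\|_F\le C_1\sqrt M,\qquad\|\Gamma\|\le C_1s.$$

From now on, $s=16C_1^2\kappa$ and $2\le\kappa\le c_2\sqrt{d/\log d}$. The absolute constant $c_2$ is chosen so that the lemma applies and $\zeta:=\mu s$ is sufficiently small.

For a matrix $F$ with $d$ columns, define its excess loss over $U$ by
$$\Phi(F)=\operatorname{Tr}\big(J_0^2(\kappa I+F^\top F)^{-1}\big)-\operatorname{Tr}J_0.$$
A *copy* of $U$ is a matrix obtained from $U$ by inserting zero rows, permuting rows and changing their signs.

A matrix $A$ with $N$ columns is *admissible* if $A=H+T$, where $H$ and $T$ have disjoint supports and their columns satisfy
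$$\|H^i\|_1\le1,\qquad\|T^i\|_\infty\le2\theta_i/d,\qquad\|T^i\|_1\le2\kappa\theta_i,\qquad\theta_i:=1-\|H^i\|_\infty.\tag{2}$$
The case $T=0$ covers all splittings and mergings of rows. The term $T$ will account for the use of rows belonging to other blocks.

**Proposition 4.7** (Recombining rows does not help). *If $A$ is admissible, then $\Phi(AU)\ge0$, with equality only if $AU$ is a copy of $U$.*

**Proposition 4.8** (Small perturbations do not help). *For each $Z\ge N$ there is $\delta>0$ such that the following holds. Suppose $F\in\mathbb R^{Z\times d}$ is within Frobenius distance $\delta$ of a copy of $U$, and $\|Fx\|_1\le\|Ux\|_1$ for all $x$. Then $\Phi(F)>0$ unless $F$ equals that copy.*

We now couple $\kappa$ blocks through one shared vector. For $0<\beta\le1/2$, $x_k\in\mathbb R^d$ and $z\in\mathbb R^N$, let
$$p(x_1,\dots,x_\kappa,z)=\sum_{k=1}^\kappa\|Ux_k+\beta^kz\|_1.$$
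Let $\mathcal F_Z$ be the compact set of $Z$-row matrices $F=[F_1,\dots,F_\kappa,F_0]$ such that $\|\sum_{k\ge1}F_kx_k+F_0z\|_1\le p(x_1,\dots,x_\kappa,z)$ for all inputs.

**Proposition 4.9** (The shared attributes constrain every block). *Let $F\in\mathcal F_Z$ and $1\le k\le\kappa$. Suppose $F_1,\dots,F_{k-1}$ are copies of $U$ occupying disjoint rows. Then there is an admissible $A$ such that every entry of $F_k-AU$ has magnitude at most $4\beta N$.*

With rapidly decreasing task weights, these propositions force each block in turn to occupy $N$ rows of its own.

**Theorem 4.10** (Latent dimension necessary for optimality). *For all large $n$ and every $\epsilon\ge n^{7/6}$, there are a symmetric convex body $\mathcal H$, a whitened distribution with support $\mathcal H$, and a linear task for which*
$$Z^*\ge c\,n^{4/3}(\log n)^{-1/3}.$$

## 5 Evaluation

Our comparison is theoretical. The lower bound $n$ in the table comes from the ball with $W=I$, whose optimal encoder has full rank.

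| Setting | Worst-case latent dimension |
|---|---|
| Ball, exact optimum (Cheng et al.) | $n$ |
| Any domain, exact optimum, $\epsilon=O(1)$ | $\Theta(n)$ |
| Any domain, exact optimum, $\epsilon\le n^{1/4}$ | between $n$ and $O(n\log n)$ |
| Any domain, exact optimum, $\epsilon\ge n^{7/6}$ | $n^{4/3}$, within a factor $O(\log^{1/3}n)$ |
| Any domain and budget, factor $1+\eta$, $0<\eta\le1$ | $O(n\log(2/\eta))$ |

**Limitations.** The lower bound uses a large budget. Some growth is unavoidable, since Theorem 4.3 gives $Z^*=O(n\log n)$ for $\epsilon\le n^{1/4}$. It also concerns exact optimality: by Theorem 4.4, the gain from the last coordinates is tiny. We do not prove that the rate in Theorem 4.4 is sharp, and we give no efficient algorithm for finding an optimal encoder.

## 6 Conclusion and Future Work

On general domains, the latent dimension of an optimal task-aware encoder has worst-case exponent $4/3$, while a linear number of coordinates achieves any fixed relative accuracy. Three questions remain. What is the exponent for $n^{1/4}<\epsilon<n^{7/6}$? Is $\mathcal L_n/\mathcal L^*$ bounded by an absolute constant? Can the matrix mechanism of Corollary 4.5 require superlinearly many rows?

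## A Appendix

### A.1 Proof of Proposition 4.1

Suppose $E'\in\mathcal E_Z$ satisfies $I+E'^\top E'=\Omega^{1/2}(I+\Xi)\Omega^{1/2}$ with $\Xi\succeq-I/2$. Then $\mathcal L(E')=\operatorname{Tr}G(I+\Xi)^{-1}$ and $(I+\Xi)^{-1}\preceq I-\Xi+2\Xi^2$. Optimality of $E$ gives
$$\operatorname{Tr}G\Xi\le2\operatorname{Tr}G\Xi^2.\tag{3}$$

For $t\in[0,1]$, replace $(e_i,e_j)$ by $(e_i\pm te_j,(1-t)e_j)$. This is feasible by the triangle inequality, and
$$\Xi=\pm t(v_iv_j^\top+v_jv_i^\top)-2t(1-t)v_jv_j^\top.$$
Dividing (3) by $t$ and letting $t\to0$ gives $|Q_{ij}|\le q_j$. By symmetry, $|Q_{ij}|\le q_i$.

If $\ell_i,\ell_j\le1/4$, then $t=1$ gives $\|\Xi\|\le1/2$. So (3) yields
$$|Q_{ij}|\le q_i\ell_j+q_j\ell_i+2Q_{ij}\langle v_i,v_j\rangle\le2(q_i\ell_j+q_j\ell_i).\qquad\square$$

### A.2 Proof of Proposition 4.2

Let $\mathcal I$ index the rows in question, and put $m=|\mathcal I|\ge1$. All sums below run over $\mathcal I$. Multiply each such row by $X_i=1-\alpha+\sigma_i/8$, where $\alpha=1/256$ and the $\sigma_i$ are independent uniform signs.

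*The new encoder is feasible with probability at least $\alpha^n$.* This is Theorem 17 of Reis and Rothvoss (2026), whose argument we recall. In the span of these rows, let
$$\mathcal Z_X=\sum X_i[-e_i,e_i],\qquad f(X)=\operatorname{vol}\{y:y+\mathcal Z_X\subseteq\mathcal Z_{\mathbf 1}\}.$$
Eroding a convex set by $X_i[-e_i,e_i]$ shortens each parallel chord from length $l$ to $(l-2X_i|e_i|)_+$. So $f$ is convex in each variable separately, and Jensen's inequality gives $\mathbb Ef(X)\ge f(\mathbb EX)\ge\alpha^n\operatorname{vol}\mathcal Z_{\mathbf 1}$.

Since $f\le\operatorname{vol}\mathcal Z_{\mathbf 1}$, we have $f(X)>0$ with probability at least $\alpha^n$. In that event, symmetry and convexity give $\mathcal Z_X\subseteq\mathcal Z_{\mathbf 1}$. Equivalently, $\sum X_i|\langle e_i,x\rangle|\le\sum|\langle e_i,x\rangle|$ for all $x$.

*Feasibility forces a large deviation.* We have $X_i^2-1=a+b\sigma_i$ with $1/128\le a\le1/64$ and $0<b\le1/4$. Thus
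$$\Xi=aV+bV_\sigma\succeq-I/4,\qquad V=\sum v_iv_i^\top,\qquad V_\sigma=\sum\sigma_iv_iv_i^\top.$$
Since $\Xi^2\preceq2a^2V+2b^2V_\sigma^2$, inequality (3) shows that every feasible outcome satisfies
$$\tau m/64\le\Big|\sum\sigma_iq_i\Big|+\operatorname{Tr}GV_\sigma^2.$$
By Hoeffding's inequality, the first term is at least $\tau m/128$ with probability at most $2e^{-m/2^{17}}$.

The second term is $\sigma^\top K\sigma$, where $K_{ij}=Q_{ij}\langle v_i,v_j\rangle$. The Schur product theorem and (1) give $0\preceq K\preceq2\tau I$ and $\operatorname{Tr}K\le2\tau n$. For a standard Gaussian vector $g$,
$$\mathbb Ee^{\sigma^\top K\sigma/(8\tau)}=\mathbb Ee^{g^\top(K/4\tau)^{1/2}\sigma}\le\mathbb Ee^{g^\top Kg/(8\tau)}=\det(I-K/4\tau)^{-1/2}\le e^{n/2}.$$
Markov's inequality now gives
$$256^{-n}\le2e^{-m/2^{17}}+e^{n/2-m/1024},$$
so $m\le C_0n$. $\square$

### A.3 Proof of Theorem 4.3

Assume first that $W\succ0$. Fix any $Z$, and let a minimizer in $\mathcal E_Z$ have $N$ nonzero rows. These rows have $q_i>0$. It suffices to bound $N$, and we may assume $N>8n$.

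Put $\bar\ell=2\Lambda/N\le1/4$. By (1), the set $\mathcal I$ of nonzero rows with $\ell_i\le\bar\ell$ has at least $N/2$ members. Give each of them the unit vector $w_i=G^{1/2}v_i/\sqrt{q_i}$ and the *level* $\lfloor\log_2q_i\rfloor$.

By Proposition 4.2, each level contains at most $C_0n$ rows. By Proposition 4.1, distinct rows whose levels differ by $r\ge0$ satisfy
$$\langle w_i,w_j\rangle^2\le32\min(2^{-r},\bar\ell^{\,2}2^r).$$
For nonempty $\mathcal I'\subseteq\mathcal I$, the Welch bound $\|\sum_{\mathcal I'}w_iw_i^\top\|_F^2\ge|\mathcal I'|^2/n$ gives
$$\frac{|\mathcal I'|}{n}\le\max_{i\in\mathcal I'}\sum_{j\in\mathcal I'}\langle w_i,w_j\rangle^2.\tag{4}$$

Take $\mathcal I'=\mathcal I$. Since $\sum_{r\ge0}\min(2^{-r},\bar\ell^{\,2}2^r)\le4\bar\ell$, we get $N/(2n)\le1+Cn\Lambda/N$. This proves the first bound.

Next put $t=\lceil\log_2n\rceil$, and let $\mathcal I'$ be the most populous residue class of levels modulo $t$. In (4), other rows at the same level contribute at most $Cn\bar\ell^{\,2}$. All remaining levels contribute at most $Cn2^{-t}\le C$. Hence
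$$\frac{N}{2tn}\le C\Big(1+\frac{n\Lambda^2}{N^2}\Big),$$
which proves the second bound.

Thus $\mathcal L_Z=\mathcal L_{Z_0}$ for all $Z\ge Z_0$, where $Z_0$ obeys the stated bounds and does not depend on $W$. Each $\mathcal L_Z$ is continuous in $W$, so these equalities extend to singular $W$. $\square$

### A.4 Proof of Theorem 4.4 and Corollary 4.5

Take a minimizer in $\mathcal E_N$, with $N>n$. By the Sherman–Morrison formula, deleting row $i$ raises the loss by $q_i/(1-\ell_i)$. By (1), the smallest such increase is at most $\mathcal L_N/(N-n)$. Telescoping gives
$$\mathcal L_Z\le\frac{2n+1}{Z-n+1}\,\mathcal L_{3n}\qquad(n\le Z\le3n).\tag{5}$$

Now let $N>3n$, and sort the values in decreasing order. Then $q_n\le\mathcal L_N/n$, and Proposition 4.2 gives $q_{i+C_0n}\le q_i/2$. Each of the last $2n$ rows therefore has value at most $(C/n)e^{-cN/n}\mathcal L_N$. One of them has leverage at most $1/2$, and deleting it shows that
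$$\mathcal L_{N-1}\le\big(1+(C/n)e^{-cN/n}\big)\mathcal L_N.$$
Multiplying over $N>Z$ gives $\mathcal L_Z\le(1+Ce^{-cZ/n})\mathcal L^*$ for $Z\ge3n$. Together with (5), and after adjusting the constants, this proves the theorem.

For the corollary, note that with $\Lambda=n$ the preceding proofs apply to the constraint $\|Ex\|_1\le\|x\|_1$. After rescaling, they also apply to the loss $\operatorname{Tr}W(\delta I+E^\top E)^{-1}$. As $\delta\downarrow0$, this loss increases to $\min\{\|D\|_F^2:DE=P\}$, which may be infinite. Minima over a compact set commute with increasing limits of continuous functions. So every comparison between two values of $Z$ passes to the limit. $\square$

### A.5 Proof of Lemma 4.6

Put $m=d/2$. Let $X,Y$ be independent $N\times m$ matrices with independent uniform entries $\pm m^{-1/2}$, and set $U=2^{-1/2}[X,Y]$. We use two standard facts (Ledoux and Talagrand, 1991).

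- Chevet's inequality and the comparison of signs with Gaussians give $\mathbb E\|\Gamma Y\|\le C(\|\Gamma\|+\|\Gamma\|_F/\sqrt m)$ for fixed $\Gamma$.
- A convex $L$-Lipschitz function of independent signs deviates from its median by at least $t$ with probability at most $4e^{-t^2/(16L^2)}$.

The first fact, with $\Gamma=I$, gives $\|X\|,\|Y\|\le C\sqrt\kappa$ with probability at least $0.9$. By Hoeffding's inequality, with probability $1-o(1)$, distinct rows of $X$ have inner products of magnitude at most $C\sqrt{(\log d)/d}$, and likewise for $Y$. This gives items 1 and 2.

Fix $B$ as in item 3. For a matrix $R$ of any shape, define
$$\|R\|_\star=\max\{\langle R,\Gamma\rangle:\|\Gamma\|_F\le\sqrt M,\ \|\Gamma\|\le s\}.$$
Since $\|B\|\le s$, we have $\|B\|_\star=M$.

**Claim.** *Fix $a\in(0,1]$. If $R$ has $N$ columns, $\|R\|_F\le2\sqrt M$ and $\|R\|_\star\ge aM$, then for large $d$,*
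$$\Pr\big[\|RY\|_\star<caM\big]\le4\exp(-ca^2dM/s^2).$$

To prove this, let $\Gamma$ attain $\|R\|_\star$. The variable $\langle RY,\Gamma Y\rangle$ has mean at least $aM$ and variance at most $2\|R^\top\Gamma\|_F^2/m\le8M^2/m$. Also $\mathbb E\|\Gamma Y\|_F^2\le M$. Since $M\le sN\le2s^2m$, the first fact gives $\mathbb E\|\Gamma Y\|\le Cs$.

By the Chebyshev and Markov inequalities, with probability above $1/2$ the test matrix $\Gamma Y/C$ certifies $\|RY\|_\star\ge caM$. This bounds the median from below. As a function of the underlying signs, $\|RY\|_\star$ is convex with Lipschitz constant at most $s\|R\|_F/\sqrt m$. The second fact proves the claim.

Apply the claim to $R=B$. On the event that the rows of $Y$ have small inner products, $\|BY\|_F^2\le2M$ if $c_1$ is small. We may therefore condition on $Y$ and apply the claim again, to $R=(BY)^\top$ and the matrix $X$. Within that event, $\|X^\top BY\|_\star\ge cM$ fails with probability at most $8\exp(-cdM/s^2)$.

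There are at most $(2N^2)^M$ matrices $B$ with $M$ nonzero entries. Since $N\le d^2$ and $d/s^2\ge c_1^{-2}\log d$, the total failure probability is $o(1)$ for small $c_1$. The upper right block of $U^\top BU$ is $\frac12X^\top BY$. Placing a rescaled test matrix in that block gives item 3.

Finally, enlarge $C_1$ so that these finitely many inequalities hold strictly. A small perturbation of the rows on the unit sphere then makes every $d$ of them independent. $\square$

### A.6 Proof of Proposition 4.7

For any $F$, put $J=\kappa I+F^\top F$, $\Xi=J-J_0$ and $\chi=\|J^{-1/2}\Xi\|_F$. The identity $J_0J^{-1}J_0=J_0-\Xi+\Xi J^{-1}\Xi$ gives
$$\Phi(F)=\chi^2-\operatorname{Tr}\Xi.\tag{6}$$
Below, $H_j$ and $T_j$ denote rows.

**Step 1: Remove heavy rows.** Suppose $r$ rows have $\|H_j\|_1>s/2$. Set these rows to zero in both $H$ and $T$. No $\theta_i$ decreases, so (2) still holds. From now on, $A,H,T,\theta_i$ refer to the modified matrices. Put $F=AU$ and $\Theta=\sum_i\theta_i$.

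Each $\theta_i$ is at least the $\ell_1$ mass removed from $H^i$, so $\Theta\ge rs/2$. The deletion increased $J^{-1}$ by a positive semidefinite matrix of rank at most $r$ and norm at most $1/\kappa$. The original excess loss therefore satisfies
$$\Phi_{\rm orig}\ge\Phi(F)-rC_1^2\kappa\ge\Phi(F)-\Theta/8.\tag{7}$$

**Step 2: Round.** Let $S_{ji}=\operatorname{sgn}H_{ji}$ if $|H_{ji}|>1/2$, and $S_{ji}=0$ otherwise. Each column of $S$ has at most one nonzero entry, and each row has at most $s$. A zero column has $\theta_i\ge1/2$. Hence
$$S^\top S=I+B-D_0.$$
Here $D_0$ is a diagonal $0/1$ matrix with trace at most $2\Theta$. The matrix $B$ is symmetric, has zero diagonal and entries in $\{0,\pm1\}$, and has at most $s$ nonzero entries per row. Let $M$ be its number of nonzero entries.

The residual $R=H-S$ satisfies $|R_{ji}|\le\min(1/2,|H_{ji}|)$ and $\|R^i\|_1\le2\theta_i$. For any row vector $y$,
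$$|yU|^2\le|y|^2+\mu\sum_{i\ne i'}|y_i||y_{i'}|.\tag{8}$$
Thus $\|RU\|_F^2\le\frac12(1+\zeta)\sum_{j,i}|R_{ji}|\le2\Theta$. By (2),
$$\|TU\|_F^2\le C_1\kappa\sum_i\|T^i\|_\infty\|T^i\|_1\le4C_1\kappa^2\Theta/d\le\zeta\Theta.$$
So $Y:=SU-F=-(R+T)U$ has $\|Y\|_F^2\le C\Theta$.

**Step 3: Bound the gain.** Apply (8) to the rows of $H$. We have $\|H\|_F^2\le N-\Theta$. In the double sum, pairs with both entries in the support of $S$ contribute at most $M$ in total. Every other pair contains an entry where $H=R$, so those pairs contribute at most $2(2\Theta)(s/2)$. Therefore
$$\|HU\|_F^2\le N-\Theta+\mu M+2\zeta\Theta.$$
The supports of $H$ and $T$ are disjoint, and $\|T_j\|_1\le2\Theta/d$. Hence
$$|\langle HU,TU\rangle|\le\mu\sum_j\|H_j\|_1\|T_j\|_1\le2\mu N\Theta/d\le2\zeta\Theta.$$
Combining these estimates,
$$\operatorname{Tr}\Xi=\|F\|_F^2-N\le-\Theta+\mu M+7\zeta\Theta.\tag{9}$$

**Step 4: Bound the number of merged pairs.** Put $\omega=\chi^2+\Theta$. We show that $M\le Cs\omega$. Assume $M\ge1$, and take $\Gamma$ from Lemma 4.6. Since $B$ is symmetric, we may symmetrize $\Gamma$.

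Let $g=\|J^{1/2}\Gamma\|_F$. By Cauchy–Schwarz,
$$g^2=\operatorname{Tr}\Gamma J_0\Gamma+\langle\Gamma^2,\Xi\rangle\le CsM+\chi g\|\Gamma\|,$$
so $g\le C(\sqrt{sM}+s\chi)$. Now pair $\Gamma$ with the identity
$$U^\top BU=\Xi+F^\top Y+Y^\top F+Y^\top Y+U^\top D_0U.$$
Using $\|F\Gamma\|_F\le g$, we obtain
$$M\le(\chi+2\|Y\|_F)g+\|\Gamma\|(\|Y\|_F^2+2\Theta)\le C\sqrt{sM\omega}+Cs\omega.$$
This gives $M\le Cs\omega$.

**Step 5: Conclude.** By (6) and (9), $\Phi(F)\ge(1-C\zeta)\omega\ge\omega/2$. By (7), $\Phi_{\rm orig}\ge\omega/4\ge0$.

Equality forces $\Theta=M=0$. Then $r=0$, $T=0$, $H=S$ and $S^\top S=I$. So the original $AU$ is a copy of $U$. $\square$

### A.7 Proof of Proposition 4.8

By symmetry, take the copy to be $\binom U0$. If the statement fails, there are matrices $\binom U0+t_lY^{(l)}$ that satisfy the $\ell_1$ constraint and have $\Phi\le0$, where $t_l\downarrow0$ and $\|Y^{(l)}\|_F=1$. Pass to a subsequence along which $Y^{(l)}\to Y$, and let $y_i$ be the rows of $Y$.

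By (6), these matrices have $\operatorname{Tr}\Xi\ge0$. In the limit, $\sum_{i\le N}\langle u_i,y_i\rangle\ge0$. For $x$ outside the hyperplanes $u_i^\perp$, the $\ell_1$ constraint gives
$$\psi(x):=\sum_{i\le N}\operatorname{sgn}\langle u_i,x\rangle\,\langle y_i,x\rangle+\sum_{i>N}|\langle y_i,x\rangle|\le0.$$
The standard Gaussian mean of $\psi$ is
$$\sqrt{2/\pi}\,\Big(\sum_{i\le N}\langle u_i,y_i\rangle+\sum_{i>N}|y_i|\Big)\ge0.$$
Hence $y_i=0$ for $i>N$, and $\psi=0$ almost everywhere.

It follows that $\sum_{i\le N}\operatorname{sgn}\langle u_i,x\rangle\,y_i=0$ on every cell of the hyperplane arrangement. The hyperplanes are distinct. Comparing two cells adjacent across $u_i^\perp$ gives $y_i=0$. This contradicts $\|Y\|_F=1$. $\square$

### A.8 Proof of Proposition 4.9

After a signed permutation of the rows, each $F_j$ with $1\le j<k$ equals $U$ on the $j$th group of $N$ rows and vanishes elsewhere. Split each $b\in\mathbb R^Z$ into these groups $b^{(j)}$ and a remainder $b'$.

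Let $A'$ be the matrix $\beta^{-k}F_0$ with $\beta^{j-k}I_N$ subtracted from group $j$, for each $j<k$. Test the definition of $\mathcal F_Z$ with $x_k=\xi$, $z=\beta^{-k}y$, and $x_l=0$ for $l>k$. Writing $b=F_k\xi+A'y$, we get
$$\sum_{j<k}\Big(\|Ux_j+\beta^{j-k}y+b^{(j)}\|_1-\|Ux_j+\beta^{j-k}y\|_1\Big)+\|b'\|_1\le\|U\xi+y\|_1+2\beta\|y\|_1.$$
Send each $x_j$ to infinity along a ray that avoids all the hyperplanes $u_i^\perp$. The $j$th summand tends to $\langle\operatorname{sgn}(Ux_j),b^{(j)}\rangle$.

We can make this limit at least $\|b^{(j)}\|_{(d-1)}$, the sum of the $d-1$ largest magnitudes in $b^{(j)}$. Indeed, choose $x^0\ne0$ orthogonal to the corresponding $d-1$ rows of $U$. By independence, it is orthogonal to no other row. Choose $x^1$ whose inner products with those $d-1$ rows are $\pm1$, matching the signs of $b^{(j)}$. For small $t>0$, the two directions $\pm x^0+tx^1$ give limits whose average is $\|b^{(j)}\|_{(d-1)}$.

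The norm $\nu(b)=\sum_{j<k}\|b^{(j)}\|_{(d-1)}+\|b'\|_1$, which dominates $\|b\|_\infty$, therefore satisfies
$$\nu(F_k\xi+A'y)\le\|U\xi+y\|_1+2\beta\|y\|_1\qquad\text{for all }\xi,y.$$
Taking $y=-U\xi$ shows that the entries of $F_k-A'U$ have magnitude at most $2\beta N$. Taking $\xi=0$ shows that every column of $A=A'/(1+2\beta)$ has $\nu\le1$. Hence the entries of $F_k-AU$ have magnitude at most $4\beta N$.

It remains to check that $A$ is admissible. In each column, let $H$ keep the remainder and the $d-1$ entries of largest magnitude in each group. Put $T=A-H$. Then $\|H^i\|_1\le1$. In group $j$, every entry of $T^i$ has magnitude at most
$$m_j:=\frac{\|(H^i)^{(j)}\|_1-\|(H^i)^{(j)}\|_\infty}{d-2}.$$
Moreover,
$$\sum_jm_j\le\frac{\|H^i\|_1-\|H^i\|_\infty}{d-2}\le\frac{2\theta_i}{d}.$$
Each group has $\kappa d$ entries, so both bounds on $T^i$ in (2) follow. $\square$

### A.9 Proof of Theorem 4.10

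Take $\kappa=\lfloor c(n/\log n)^{1/3}\rfloor$ and $d=2\lfloor n/(4\kappa)\rfloor$. For small $c$ and large $n$, we have $2\le\kappa\le c_2\sqrt{d/\log d}$ and $n/4\le N\le n/2$. Fix $Z=\kappa N-1$. It suffices to construct an instance with $\mathcal L_{Z+1}<\mathcal L_Z$.

**Step 1: Choose $\beta$.** The set $\mathcal C=\{AU:A\in\mathbb R^{Z\times N}\text{ admissible}\}$ is compact. Let $\mathcal N\subset\mathbb R^{Z\times d}$ be the union of $\{\Phi>0\}$ and the open $\delta$-balls of Proposition 4.8 around all copies of $U$.

The set $\mathcal N$ is open, and it contains $\mathcal C$ by Proposition 4.7. Neither set depends on $\beta$. Choose $\beta$ so small that $\mathcal N$ contains every matrix within $4\beta N$, entrywise, of a member of $\mathcal C$.

**Step 2: Choose the task weights.** For $F\in\mathcal F_Z$, put $\bar F=[F_1,\dots,F_\kappa]$ and
$$\Phi_k(F)=\operatorname{Tr}\Big(J_0^2\big[(\kappa I+\bar F^\top\bar F)^{-1}\big]_{kk}\Big)-\operatorname{Tr}J_0,$$
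where $[\cdot]_{kk}$ is the $k$th diagonal block. By the Schur complement formula, $\Phi_k(F)\ge\Phi(F_k)$. Equality holds only if $F_j^\top F_k=0$ for all $j\in\{1,\dots,\kappa\}\setminus\{k\}$.

We choose $\lambda_1,\dots,\lambda_\kappa>0$ inductively so that $\Psi_k=\sum_{j\le k}\lambda_j\Phi_j$ has two properties:

- $\Psi_k\ge0$ on $\mathcal F_Z$.
- $\Psi_k(F)=0$ only if $F_1,\dots,F_k$ are copies of $U$ occupying disjoint rows.

Start with $\Psi_0=0$. Given $\Psi_{k-1}$, consider the relatively open set $\mathcal O=\{F\in\mathcal F_Z:F_k\in\mathcal N\}$. By Proposition 4.9 and Step 1, it contains every zero of $\Psi_{k-1}$. On its compact complement, $\Psi_{k-1}$ is thus bounded away from zero. Since $\Phi_k\ge-\operatorname{Tr}J_0$, a small $\lambda_k>0$ makes $\Psi_k>0$ there.

Now let $F\in\mathcal O$. Setting all other inputs to zero gives $\|F_kx\|_1\le\|Ux\|_1$. By the definition of $\mathcal N$ and Proposition 4.8, $\Phi_k(F)\ge\Phi(F_k)\ge0$. So $\Psi_k(F)\ge0$.

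If equality holds, then $\Psi_{k-1}(F)=0$, the matrix $F_k$ is a copy of $U$, and $F_j^\top F_k=0$ for $1\le j<k$. Write each copy as $F_j=S_jU$, where the columns of $S_j$ are orthogonal signed coordinate vectors. The signed partial permutation matrix $B=S_j^\top S_k$ satisfies $U^\top BU=0$. Item 3 of Lemma 4.6 forces $B=0$, so the two copies share no row. This completes the induction.

Since $Z<\kappa N$, there is no room for $\kappa$ disjoint copies. Therefore
$$\min_{\mathcal F_Z}\Psi_\kappa>0.\tag{10}$$

**Step 3: Choose the domain.** Write $x\in\mathbb R^n$ as $(x_1,\dots,x_\kappa,z,z')$ with $z'\in\mathbb R^{n-2N}$, and let $p$ ignore $z'$. For $0<\gamma\le1$, let $\Pi_\gamma$ multiply $(z,z')$ by $\gamma$ and fix the other coordinates. Define
$$\|x\|_\gamma=\kappa^{-1/2}\big(p(\Pi_\gamma x)+\gamma|\Pi_\gamma x|\big),\qquad\mathcal H=\{h:\|h\|_\gamma\le\epsilon/(2\sqrt2)\},$$
$$W=\kappa^{-1}\operatorname{diag}(\lambda_1J_0^2,\dots,\lambda_\kappa J_0^2,0),\qquad P=W^{1/2}.$$
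The feasible encoders are exactly the matrices $E=\kappa^{-1/2}F\Pi_\gamma$ with $\|Fx\|_1\le p(x)+\gamma|x|$ for all $x$.

Let $\gamma\to0$. Such matrices $F$ with $Z$ rows are uniformly bounded, and every limit point vanishes on $z'$ and belongs to $\mathcal F_Z$. Along a sequence converging to $F$, the loss tends to $L_0+\Psi_\kappa(F)$, where $L_0=\sum_k\lambda_k\operatorname{Tr}J_0$. By (10), $\liminf_{\gamma\to0}\mathcal L_Z>L_0$.

On the other hand, the map $Fx=(Ux_k+\beta^kz)_{k\le\kappa}$ has $Z+1$ rows and is feasible for every $\gamma$. Its loss tends to $L_0$. So $\mathcal L_{Z+1}<\mathcal L_Z$ for small $\gamma$, and we fix such a $\gamma$.

**Step 4: Choose the distribution.** Item 2 of Lemma 4.6 gives $\|x\|_\gamma\le C\sqrt{\kappa N}\,|x|$, and $\kappa N=o(n^{4/3})$. For $\epsilon\ge n^{7/6}$ and large $n$, the body $\mathcal H$ therefore contains the Euclidean ball of radius $2\sqrt n$.

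Let $\Sigma$ be the covariance of the uniform distribution on $\mathcal H$. With a small probability $t>0$, draw $h$ uniformly from $\mathcal H$. Otherwise, draw a uniform unit vector $u$ and set
$$h=\sqrt n\,\Big(\frac{I-t\Sigma}{1-t}\Big)^{1/2}u.$$
For small $t$ this point lies in $\mathcal H$. The mixture has mean zero, covariance $I$ and support $\mathcal H$. On this instance,
$$Z^*\ge\kappa N\ge c\,n^{4/3}(\log n)^{-1/3}.\qquad\square$$
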